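# Spread Complexity beyond Finite-Order Level Statistics: A Sharp Limit on Predicting the Peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peak of spread complexity has recently been approximated by a formula involving only the $k$th-neighbour spacing distributions. We determine how far any such formula can be improved in the worst case, for the infinite-temperature thermofield-double state on $D$ unfolded levels. If the levels deviate from the uniform lattice by $o(D/\log D)$ and their gaps are at least an inverse power of $D$, the peak height divided by $D$ lies asymptotically between $1/2$ and $\pi/4$. For every fixed $r$, we construct two such ensembles in which any $r$ levels have exactly the same joint law, but whose peak heights are arbitrarily close to opposite ends of this interval. In this class, the optimal worst-case error of a prediction from statistics of any fixed order is therefore $\pi/8-1/4$, and a constant prediction attains it. The two ensembles are strongly clustered, although the lower bound on their gaps and the peak time do not depend on $D$. We also construct an ensemble in which any $r$ levels have exactly their Poisson law, but whose mean complexity exceeds the plateau by a small fixed fraction of $D$ at a late, $D$-independent time.

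## I. Introduction and summary

Spread complexity is the mean position of an evolving state along its Krylov chain [1]. For the infinite-temperature thermofield double it depends only on the spectrum. In random-matrix ensembles it rises above its plateau before relaxing, and this peak is widely used to diagnose quantum chaos [1,2]. Interpreting the diagnostic requires knowing which spectral data determine it.

Basu, Das and Madlala [3] proposed a quantitative answer. They replaced the energy-space Krylov kernel of an unfolded spectrum by that of a uniform lattice, and obtained

$$
\frac{\langle C(\tau)\rangle}{D}\simeq\frac12-\sum_{k\ge1}\frac{\Phi_k(\tau)}{4k^2-1},\tag{1}
$$

where $\Phi_k$ is the cosine transform of the $k$th-neighbour spacing distribution. The approximation is intended for generic spectra, where it works well numerically, with a small discrepancy that persists at large $D$. Independently, Erdmenger, Huh, Jeong and Pedraza [4] argued that unfolding removes false-positive peaks. Nandy [5] then expressed the three-level complexity of the Gaussian ensembles exactly through the spacing-ratio distribution.

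These results suggest improving Eq. (1) by changing its coefficients, or by adding ratios and higher correlations. In this work we find the worst-case limit of all such improvements. Call two ensembles of ordered levels *$r$-equivalent* if, for every choice of labels $i_1,\dots,i_r$, the vector $(E_{i_1},\dots,E_{i_r})$ has the same law in both. The labels need not be consecutive. For $r=2$ this already fixes every $\Phi_k$, the number variance, and the spectral form factor at all times. For $r=3$ it also fixes the spacing-ratio distribution.

We prove three results.

1. For unfolded spectra satisfying the regularity condition (5), the normalized peak height lies asymptotically in $[1/2,\pi/4]$ (Theorem 1).
2. For every fixed $r$, two regular, strongly clustered, $r$-equivalent ensembles come arbitrarily close to opposite ends of this interval (Theorem 2).
3. For every fixed $r$, an ensemble $r$-equivalent to independent uniform levels overshoots its plateau by at least $c_rD$ at a late fixed time, with a small constant $c_r>0$ (Theorem 3).

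By the first two results, the best worst-case error over regular ensembles is

$$
\frac{\pi}{8}-\frac14\approx0.143
$$

at every fixed order $r$. For comparison, the entire unfolded GUE overshoot reported in [3] is about $0.129$.

Several ingredients have precedents. Theorem 1 applies the edge saturation of discrete orthogonal polynomials [6], which Lucas and Vikram [7] used to bound the Krylov complexity of low-energy states. Theorem 2 uses the known fact that the OR of many bits can be hidden from low-order marginals [8]. It also uses an ordered analogue of the passage from approximate to exact limited independence [9]. Point processes that imitate Poisson counting statistics are classical [10]. Our main contribution is to make such hidden information change the Krylov dynamics at order $D$.

Section II collects properties of the kernel, and Sec. III bounds the peak. Section IV constructs a pair of finite clusters, which Sec. V assembles into large unfolded spectra. Section VI treats Poisson statistics, and Sec. VII concludes. Three technical lemmas are proved in the appendices.

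## II. The Krylov kernel as a sum of projectors

Let $H=\operatorname{diag}(E_1,\dots,E_D)$ have distinct levels, ordered increasingly unless stated otherwise. The first $n$ Krylov vectors span

$$
V_n=\{(p(E_i))_{i=1}^D:\deg p<n\}\subset\mathbb C^D .
$$

Let $P_n$ be the orthogonal projector onto $V_n$. The kernel of [3] and the spread complexity are

$$
\mathcal K=\frac1D\sum_{n=1}^{D}(1-P_n),\qquad
C(\tau)=\psi^*\mathcal K\psi,\qquad \psi_i=e^{-iE_i\tau}.\tag{2}
$$

Thus $0\le\mathcal K\le1$, $\mathcal K\mathbf 1=0$ and $\operatorname{Tr}\mathcal K=(D-1)/2$. The trace is the long-time average of $C$. The *peak height* of an ensemble is $\sup_\tau\langle C(\tau)\rangle/D$. A *phase vector* is a vector whose entries all have modulus one.

Any polynomial $p$ of degree less than $n$ with $p(E_i)\ne0$ gives the variational bound

$$
\|(1-P_n)e_i\|^2\le\sum_{j\ne i}\left|\frac{p(E_j)}{p(E_i)}\right|^2 .\tag{3}
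$$

With $\omega(z)=\prod_i(z-E_i)$, the residue theorem and a dimension count give

$$
V_n^\perp=\{(f(E_i)/\omega'(E_i))_i:\deg f<D-n\}.\tag{4}
$$

A sequence of spectra is *regular* if, as $D\to\infty$,

$$
\max_i|E_i-i|=o(D/\log D),\qquad \min_i(E_{i+1}-E_i)\ge D^{-O(1)}.\tag{5}
$$

A sequence of ensembles is regular if these bounds hold, at nonrandom rates, with probability tending to one. An example is the *Poisson ensemble* of $D$ independent uniform levels in $[0,D]$.

We will use the boundedness of the discrete Hilbert transform $f\mapsto\big(\sum_{l\ne j}f_l/(j-l)\big)_j$ on $\ell^p(\mathbb Z)$ for $1<p<\infty$ [11].

### Bandedness

**Lemma 1.** *Suppose the levels lie in $[0,D]$, and let $Y$ be real and diagonal with $\|H-Y\|\le2$. For every probability measure $\nu$ on $\mathbb R$,*

$$
\Big\|\mathcal K-\int e^{itY}\mathcal Ke^{-itY}d\nu(t)\Big\|\le\int\min(1,3|t|)\,d\nu(t).
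$$

*Proof.* In the Krylov basis, $[H,\mathcal K]$ has entries $\pm b_n/D$ on its two off-diagonals, where the Lanczos coefficients obey $b_n\le\|H-D/2\|\le D/2$. Hence $\|[H,\mathcal K]\|\le1$. Since $\|\mathcal K-1/2\|\le1/2$, we have $\|[Y,\mathcal K]\|\le3$. Conjugation therefore changes $\mathcal K$ by at most $3|t|$. The change is also at most $1$, because $0\le\mathcal K\le1$. ∎

For the Fejér density $(1-\cos Rt)/(\pi Rt^2)$ with $R\ge2$, this gives

$$
\mathcal K^{[R]}(i,j):=\Big(1-\frac{|Y_i-Y_j|}{R}\Big)_+\mathcal K(i,j),\qquad
\|\mathcal K-\mathcal K^{[R]}\|=O\Big(\frac{\log R}{R}\Big).\tag{6}
$$

### Diagonal blocks

**Lemma 2.** *Draw a set $S$ of $n$ levels with probability proportional to its squared Vandermonde determinant $\Delta(S)^2$. For a fixed set $I$ of levels, put $m=|S\cap I|$ and $\chi(z)=\prod_{E\in S\setminus I}(z-E)$. The $I\times I$ block of $P_n$ is the average over $S$ of the orthogonal projector in $\mathbb C^I$ onto $\chi\cdot V_m(I)$.*

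*Proof.* We use Jacobi's least-squares formula, a consequence of Cramer's rule and Cauchy–Binet [12]. It states that projection onto the range of a real matrix of full column rank is the average of the interpolation maps on maximal row sets, weighted by the squared minors.

Apply this to a vector supported in $I$. Its interpolant on $S$ vanishes on $S\setminus I$, so it is $\chi$ times a polynomial of degree less than $m$. Given $S\setminus I$, the set $S\cap I$ has weight proportional to $\Delta(S\cap I)^2\prod_{E\in S\cap I}\chi(E)^2$. These are the weights in Jacobi's formula for $\chi\cdot V_m(I)$. ∎

## III. The range of the complexity peak

For the uniform lattice $\Phi_k(\tau)=\cos k\tau$, and Eq. (1) sums to $\frac\pi4|\sin(\tau/2)|$. No regular spectrum asymptotically exceeds the maximum of this curve.

**Theorem 1.** *For regular spectra,*

$$
\frac12-o(1)\le\sup_\tau\frac{C(\tau)}D\le\frac\pi4+o(1).
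$$

*The same bounds hold for the peak height of regular ensembles.*

*Proof.* The lower bounds follow from the long-time average. For the upper bound put $x_i=2E_i/D-1$. Fix $0<s<1$ and set $a=\sqrt{1-s^2}$.

Let $\alpha_b$ be the arcsine probability measure on $[-b,b]$. Its potential $\int\log|x-y|\,d\alpha_b(y)$ is constant on that interval and strictly larger outside. Define

$$
\mu=\int_0^s\alpha_{\sqrt{1-u^2}}\,du,\qquad U(x)=\int\log|x-y|\,d\mu(y).
$$

This is the constrained equilibrium measure of [6]. It has mass $s$. Its potential equals a constant $U_0$ on $[-a,a]$ and exceeds $U_0$ outside. For $a<|x|<1$ its density is

$$
\int_0^{\sqrt{1-x^2}}\frac{du}{\pi\sqrt{1-x^2-u^2}}=\frac12,
$$

which is the limiting density of the $x_i$.

For $|x_i|\ge a+\epsilon$, let $p_i$ be the monic polynomial with the following zeros: every $x_j$ with $j\ne i$ and $|x_j|>a$, together with $\lfloor D\mu([-a,a])\rfloor$ quantiles of $\mu|_{[-a,a]}$. Its zero-counting measure divided by $D$ converges to $\mu$. Truncating the logarithm from below therefore gives

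$$
\limsup D^{-1}\log\max_{[-a,a]}|p_i|\le U_0 .
$$

Along any sequence with $x_i\to x$, we also have $D^{-1}\log|p_i(x_i)|\to U(x)$. Only the zeros within a small distance $\gamma$ of $x_i$ need checking. Those with $|i-j|\le4\max_l|E_l-l|$ contribute $o(1)$ by (5). The others satisfy $|x_i-x_j|\ge|i-j|/D$ and contribute $O(\gamma\log(1/\gamma))$.

By compactness and (3), $\|(1-P_n)e_i\|$ is exponentially small in $D$, uniformly for $|x_i|\ge a+\epsilon$ and $n\ge(s+\epsilon)D$. At most $(a+\epsilon+o(1))D$ levels remain. Since $s$ and $\epsilon$ are arbitrary,

$$
\limsup_{D\to\infty}\ \sup_\tau\frac1D\|(1-P_{\lceil sD\rceil})\psi\|^2\le\sqrt{1-s^2}.
$$

Integrating over $s$ and using (2) and Fatou's lemma gives $\pi/4$. The argument applies to every sequence obeying given rates in (5). It is therefore uniform over such spectra, and it passes to ensembles because $0\le C\le D$. ∎

## IV. Hiding the peak in a finite cluster

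A *shape* is a vector $0\le x_1<\dots<x_N\le1$. Let $Q_m$ be the projector onto its polynomial space $V_m(x)\subset\mathbb C^N$.

**Proposition.** *Let $r\ge1$ and $A=2^\kappa\ge4$. There are a multiple $N$ of $A^2$, numbers $\delta_0,t_*>0$, and two $r$-equivalent laws $\mu_\pm$ on shapes with gaps at least $\delta_0$, such that the corresponding property below holds with probability at least $1-2/A$.*

*$(-)$ For every $m\le N$ and every phase vector $\phi$, $\ \|Q_m\phi\|^2\ge m-3N/A$.*

*$(+)$ The vector $\phi_*=(e^{-it_*x_i})_i$ satisfies $\|Q_{N-N/A}\,\phi_*\|\le1$.*

The shape consists of $A$ sectors of noninteracting spins, whose fields depend on a string of bits $b$. If $b\ne0$, the Krylov chain exhausts the sectors one after another. If $b=0$, the finest oscillations of every sector are left until the end of the chain. We will arrange that no $r$ levels distinguish these cases.

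### Construction

We use the following repair twice. Suppose a signed measure $\lambda$ has the same $r$-coordinate marginals as a difference $\nu-\nu'$ of probability laws. Then

$$
\frac{\nu+\lambda^-}{1+\|\lambda\|/2},\qquad\frac{\nu'+\lambda^+}{1+\|\lambda\|/2}\tag{7}
$$

are $r$-equivalent probability laws. Here $\lambda^\pm$ are the positive and negative parts and $\|\lambda\|$ is the total variation. No probability changes by more than $\|\lambda\|$.

Let $\nu_p$ be the law of independent Bernoulli$(p)$ bits $b_0,\dots,b_{J-1}$. Its $r$-bit marginals are polynomials in $p$ of degree at most $r$. Let $l_0,\dots,l_r$ be the Lagrange basis for the nodes $i/r$. Then $\lambda=\nu_0-\sum_il_i(p)\nu_{i/r}$ has the marginals of $\nu_0-\nu_p$, and $\|\lambda\|=O_r(p)$ uniformly in $J$. Choose $p$ small and then $J$ large. Equation (7) gives $r$-equivalent laws $\pi_\pm$ with

$$
\pi_+(b=0)\ge1-1/A,\qquad\pi_-(b\ne0)\ge1-1/A.\tag{8}
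$$

Choose integers $\Lambda>\max(J+3,4A)$ and $B$ with $2^B\ge\Lambda^A$. Put

$$
L=JB+\kappa,\qquad g=2^{JB},\qquad N=A2^L=A^2g,\qquad b_J=0 .
$$

For $1\le a\le A$ and $0\le\ell<L$, set $j=\lfloor\ell/B\rfloor$ and define

$$
\gamma_{a,\ell}=\ell+1+2^{jB}\Lambda^{ab_j},\qquad w_{a,\ell}=\xi_{a,\ell}\,\zeta^{\gamma_{a,\ell}} .
$$

For $\ell<JB$ the $\xi_{a,\ell}$ are uniform on $[1,2]$, independent of each other and of $b$. For $\ell\ge JB$ they equal $1$. The number $1/\zeta$ is a large even integer. In the rest of this section, implied constants may depend on all the fixed parameters, but not on $\zeta$.

The levels of the shape are

$$
x_{a,\sigma}=\frac{a-1}{A}+\sum_{\ell<L}\sigma_\ell w_{a,\ell},\qquad\sigma\in\{0,1\}^L.\tag{9}
$$

The integers $\gamma_{a,\ell}$ increase strictly with $\ell$, whatever $b$ is. For small $\zeta$, the levels are therefore ordered lexicographically in $(a,\sigma)$. Two levels of sector $a$ whose digits first differ at $\ell$ have distance $w_{a,\ell}(1+O(\zeta))$. Levels in different sectors have distance $|a-a'|/A+O(\zeta)$.

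### The two Krylov orders

A *group* $\Gamma$ consists of the $A$ levels sharing a sector and their first $JB$ digits. Let $y_\Gamma$ be its lowest level. Each sector has $g$ groups.

For a level $y$ in sector $a$, the product of its distances to the other levels of that sector is of order $\zeta^{\Theta_a}$. The product of its distances to the points $y_\Gamma$ of the other groups in that sector is of order $\zeta^{\Theta'_a}$. The exponents are

$$
\Theta_a=Ag\sum_{\ell<L}2^{-1-\ell}\gamma_{a,\ell},\qquad
\Theta'_a=g\sum_{\ell<JB}2^{-1-\ell}\gamma_{a,\ell}.
$$

Suppose first that $b$ has $|b|\ge1$ nonzero bits. Summing over each block of digits gives

$$
\Theta_a\le Ag\,(J+3+|b|\Lambda^a)\le2Ag|b|\Lambda^a,\qquad\Theta'_a\ge\tfrac12g|b|\Lambda^a .
$$

These exponents are integers and $\Lambda>4A$, so $\Theta'_{a'}\ge\Theta_a+1$ whenever $a'>a$.

Take a level $y$ in one of the first $a$ sectors. Form the monic polynomial vanishing at all other levels of those sectors, and at $y_\Gamma$ for every group in the later sectors. Its degree is $aAg-1+(A-a)g<(a+1)N/A$. Its values in the later sectors are $O(\zeta)$ times its value at $y$. By (3),

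$$
\|(1-Q_m)e_y\|=O(\zeta)\quad\text{for }m\ge(a+1)N/A .
$$

Every phase vector then has $\|Q_m\phi\|^2\ge aN/A-O(\zeta)$. Taking $a=\lfloor mA/N\rfloor-1$ proves $(-)$ for small $\zeta$; when this $a$ is not positive, the inequality is trivial.

Now suppose $b=0$, so that the exponents do not depend on $a$. For a group $\Gamma$ put $f_\Gamma(z)=\prod_{\Gamma'\ne\Gamma}(z-y_{\Gamma'})$, with the product over the groups of all sectors. Its degree is $N/A-1$. By (4), the vector $f_\Gamma/\omega'$ is orthogonal to $V_{N-N/A}(x)$.

On $\Gamma$ this vector alternates in sign. Its modulus there is of order $\zeta^{\Theta'-\Theta}$, and is constant up to a factor $1+O(\zeta)$. On any other group $\Gamma'$ it is smaller by a factor $O(\zeta)$, because

$$
f_\Gamma(y)=f_{\Gamma'}(y)\,\frac{y-y_{\Gamma'}}{y-y_\Gamma}.
$$

The alternating vector supported on $\Gamma$ thus lies within $O(\zeta)$ of $V_{N-N/A}^\perp$.

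Take $t_*=\pi/w_{a,L-1}$, which is nonrandom and independent of $a$. Since $1/\zeta$ is even, $t_*w_{a,\ell}\in2\pi\mathbb Z$ for $JB\le\ell<L-1$. On each group, $\phi_*$ is therefore a phase times the alternating vector. This proves $(+)$ for small $\zeta$.

### Matching the level statistics

Fix $r$ labels. The corresponding levels in sector $a$ form a vector

$$
v+\sum_{\ell<JB}w_{a,\ell}v_\ell,
$$

where $v$ is nonrandom and the $v_\ell$ depend only on the labels. Call $\ell$ a *pivot* if $v_\ell$ is not in the span of the earlier $v_{\ell'}$. Over all sectors there are at most $r$ pivots.

Express the other $v_\ell$ through earlier pivots. The sum becomes $\sum_{\text{pivots}}(w_{a,\ell}+e_\ell)v_\ell$, where $e_\ell$ is a fixed linear combination of later nonpivot fields. In particular $e_\ell=O(\zeta^{\gamma_{a,\ell}+1})$.

Given $b$ and the nonpivot fields, the pivot fields are independent and uniform on intervals of length $\zeta^{\gamma_{a,\ell}}$. Deleting the shifts $e_\ell$ therefore changes the observed law by $O(\zeta)$ in total variation. The resulting law depends on at most $r$ specified bits, so it is the same under $\pi_+$ and $\pi_-$.

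The two laws on shapes thus have $r$-level marginals within $O(\zeta)$ of each other. The next lemma, proved in Appendix A, removes this error.

**Lemma 3.** *Let $\lambda$ be a finite signed measure on $N$-level shapes with gaps at least $\delta_0$. There is a signed measure $\lambda'$ on the same set, with the same $r$-level marginals, such that*

$$
\|\lambda'\|\le c(N,r)\max_{|I|\le r}\|\lambda_I\|.
$$

*Here $\lambda_I$ is the marginal on the labels $I$. The constant does not depend on $\delta_0$.*

Apply this to the difference of the two laws, with $\delta_0=w_{a,L-1}/2$. For small $\zeta$ we have $\|\lambda'\|\le1/A$. Equations (7) and (8) complete the proof of the Proposition. ∎

## V. Identical statistics with opposite peak heights

**Theorem 2.** *For every $r\ge1$ and $\epsilon>0$ there are $N$, $\delta>0$ and $\tau_*$ with the following property. For every multiple $D$ of $N$ there are two $r$-equivalent ensembles $\mathcal E_\pm$, all of whose spectra satisfy $|E_i-i|\le N$ and $E_{i+1}-E_i\ge\delta$. With probability tending to one as $D\to\infty$,*

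$$
\sup_\tau\frac{C(\tau)}D\le\frac12+\epsilon\ \text{ in }\mathcal E_-,\qquad
\frac{C(\tau_*)}D\ge\frac\pi4-\epsilon\ \text{ in }\mathcal E_+ .
$$

*Proof.* Apply the Proposition with $A$ large, and write $D=MN$. Draw independent shapes $x^{(0)},\dots,x^{(M-1)}$ from $\mu_\pm$ and set

$$
E_{Nj+i}=Nj+\eta\,x^{(j)}_i .\tag{10}
$$

The small constant $\eta\le1/A$ will be independent of $M$. The two ensembles are $r$-equivalent and obey the stated bounds with $\delta=\eta\delta_0$. With probability tending to one, at most $3M/A$ clusters fail their respective property $(\pm)$. We work on this event. The implied constants in this proof are absolute.

Let $\psi_j$ be the part of $\psi$ on cluster $j$. Apply Lemma 1 with $Y=Nj$ on that cluster and $\nu$ uniform on $[-\pi/N,\pi/N]$. The average removes all entries between different clusters. Uniformly in time,

$$
C(\tau)=\sum_j\psi_j^*\mathcal K\psi_j+O(D/N).\tag{11}
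$$

*The ensemble $\mathcal E_-$.* Fix $n$, draw $S$ as in Lemma 2, and let $m_j$ be its number of points in cluster $j$. On $[Nj,Nj+\eta]$, the polynomial $\chi_j$ of that lemma obeys

$$
\frac{\chi_j'}{\chi_j}=h_j+O(1),\qquad h_j=\sum_{l\ne j}\frac{m_l/N}{j-l}.
$$

The Hilbert transform bound gives $\sum_jh_j^2=O(M)$ for every $S$.

After division by a constant, $\chi_j$ differs from $1$ on its cluster by at most $\eta(|h_j|+O(1))$. The spaces $V_{m_j}$ and $\chi_jV_{m_j}$ have equal dimension, so their projectors differ in norm by at most the same amount. Lemma 2, property $(-)$ and $\sum_jm_j=n$ now give

$$
\sum_j\psi_j^*P_n\psi_j\ge\mathbb E_S\sum_j\|Q^{(j)}_{m_j}\psi_j\|^2-O(\eta D)\ge n-O(D/A).
$$

Summing over $n$ in (2) and using (11), we obtain $C(\tau)/D\le1/2+O(1/A)$ at all times.

*The ensemble $\mathcal E_+$.* Put

$$
s_j=\sqrt{1-(2j/M-1)^2}-1/A .
$$

The following lemma, proved in Appendix B, shows that the last modes of a cluster also appear late in the full Krylov chain.

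**Lemma 4.** *Fix $N$, $A$ and $\delta_0$. There is a constant $c$ such that the following holds for all small $\eta$, all large $M$, and any shapes with gaps at least $\delta_0$ in (10). If $s_j>0$ and $\phi$ is supported on cluster $j$ with $Q^{(j)}_{N-N/A}\phi=0$, then*

$$
\|P_n\phi\|\le c\eta\|\phi\|\quad\text{for }n\le(1-1/A)s_jD .
$$

Choose $\eta$ with $c\eta\sqrt N\le1$, and take $\tau_*=t_*/\eta$. For a cluster satisfying $(+)$, the lemma gives $\|P_n\psi_j\|\le2$ in this range of $n$. Hence

$$
\psi_j^*\mathcal K\psi_j\ge(N-4)\big((1-1/A)s_j-1/D\big),
$$

which also holds trivially if $s_j\le0$. The average of $s_j$ tends to $\pi/4-1/A$. Equation (11) then gives $C(\tau_*)/D\ge\pi/4-O(1/A)$ for large $M$.

Taking $A$ sufficiently large proves both claims. ∎

A *predictor of order $r$* is any rule assigning a number to $D$ and the collection of all $r$-level marginals. It need not be linear, continuous or local in the spectrum. The supremum over time of Eq. (1) is a predictor of order two.

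**Corollary.** *For every fixed $r$,*

$$
\inf_{\text{predictors of order }r}\ \ \sup_{\text{regular ensembles}}\ \limsup_{D\to\infty}\,\big|\text{prediction}-\text{peak height}\big|=\frac\pi8-\frac14 .
$$

*Proof.* A predictor gives the same answer on $\mathcal E_+$ and $\mathcal E_-$, so it errs on one of them by at least half the difference of their peak heights. Letting $\epsilon\to0$ gives the lower bound. By Theorem 1, the constant $\pi/8+1/4$ attains it. ∎

## VI. A complexity peak with Poisson statistics

In Theorem 2 we were free to choose the common statistics. We now prescribe those used to model integrable spectra. For Poisson spacing distributions, the right-hand side of Eq. (1) stays below $1/2$ at all times [3].

**Theorem 3.** *For every $r\ge1$ there is $c_r>0$ with the following property. For every sufficiently large $\tau\in2\pi\mathbb N$ and all $D\ge D_0(r,\tau)$, some ensemble $r$-equivalent to the Poisson ensemble satisfies*

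$$
\frac{\langle C(\tau)\rangle}D\ge\frac12+c_r .
$$

*At the same time $\tau$, the Poisson ensemble has $\langle C(\tau)\rangle/D\le1/2+c_r/2$.*

We first find a local statistic that is correlated with the kernel but invisible to any $r$ levels. We then use it to bias the phases at time $\tau$.

In this section brackets denote Poisson averages, and levels are indexed in the order in which they are drawn. Equivalence still refers to the sorted labels.

### A hidden statistic correlated with the kernel

Take even integers $R_0,\dots,R_{r+1}$ with $R_\ell\ge4R_{\ell-1}$. A *window* centred at an integer $x$ consists of the core $|E-x|<R_0$ and the $r+1$ shells $R_{\ell-1}<|E-x|<R_\ell$. Put

$$
W_x=\sum_{i\ne j\text{ in the core}}\mathcal K(i,j).
$$

Since $0\le\mathcal K\le1$, $|W_x|$ is at most the number of core levels.

Let $\mathcal T_x$ be the event that, for every $\ell\ge0$, at most $4R_\ell$ levels lie within $R_\ell$ of $x$. Let $\vartheta_\ell\ge1/2$ be the fraction of the length of shell $\ell$ lying beyond $R_\ell/2$. Define

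$$
\varphi_\ell=\prod_{i\text{ in shell }\ell}\frac{\mathbf 1\{|E_i-x|>R_\ell/2\}}{\vartheta_\ell},\qquad
\Xi_x=\mathbf 1_{\mathcal T_x}\prod_{\ell=1}^{r+1}(1-\varphi_\ell).\tag{12}
$$

The variable $\Xi_x$ is bounded independently of $D$.

**Lemma 5.** *The radii can be chosen, depending only on $r$, so that the following holds for large $D$. There is a set $\mathcal X$ of at least $D/(3R_{r+1})$ centres of disjoint windows in $[0,D]$ with*

$$
\sum_{x\in\mathcal X}\langle\Xi_xW_x\rangle\le-2|\mathcal X| .
$$

*Proof.* Expand the product in (12) over subsets $I\subset\{1,\dots,r+1\}$.

For the empty subset, use (6) with $Y_i=\lfloor E_i\rfloor$ and $R=2R_0$. A pair of levels lies in $(R-|Y_i-Y_j|)_+$ cores. Since $\mathcal K\mathbf 1=0$,

$$
\sum_{x\in\mathbb Z}W_x=R\,\mathbf 1^*\mathcal K^{[R]}\mathbf 1-R\operatorname{Tr}\mathcal K=-R_0(D-1)+O(D\log R_0).
$$

Chebyshev's inequality gives $\mathbb P(\mathcal T_x^c)=O(1/R_0)$. By Cauchy–Schwarz, inserting $\mathbf 1_{\mathcal T_x}$ changes $\langle W_x\rangle$ by $O(\sqrt{R_0})$. The average of $\langle\mathbf 1_{\mathcal T_x}W_x\rangle$ over windows contained in $[0,D]$ is therefore $-R_0+O(\sqrt{R_0})+o(1)$. Fix $R_0$ so that this is at most $-3$ for large $D$, whatever the other radii.

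For nonempty $I$, weight the Poisson law by $\prod_{\ell\in I}\varphi_\ell$. The result is a probability law under which the levels are independent, with density at most $2/D$.

Choose $\ell\in I$. On $\mathcal T_x$, at most $m=4R_{\ell-1}$ *inner* levels lie within $R_{\ell-1}$ of $x$. Under the weighted law, all other levels are at distance at least $R_\ell/2$ from $x$. Except with probability $O(R_0\epsilon)$, no core level has another level within $\epsilon$.

For a core level $E_i$, use the trial polynomial

$$
p(y)=\Big(\frac{T_d(u)}{d\,u}\Big)^m\prod_{\substack{j\text{ inner}\\ j\ne i}}\frac{y-E_j}{E_i-E_j},\qquad u=\frac{y-E_i}{D}.
$$

Here $T_d$ is the Chebyshev polynomial, and $d$ is odd with $\epsilon D/(2m)\le d\le\epsilon D/m$. Then $\deg p<\epsilon D$ and $p(E_i)=1$. Since $|T_d|\le1$ on $[-1,1]$, at the outer levels we have $|p(y)|\le c(m,\epsilon)/|y-x|$. Equations (2) and (3) give

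$$
\mathcal K(i,i)\le\epsilon+c(m,\epsilon)^2\sum_{j\text{ outer}}|E_j-x|^{-2}.
$$

The last sum has weighted expectation at most $8/R_\ell$. Positivity of $\mathcal K$ bounds every core entry by the largest core diagonal entry. The term indexed by $I$ therefore has modulus at most

$$
O(R_0^2)\Big(\epsilon+\frac{c(4R_{\ell-1},\epsilon)^2}{R_\ell}\Big).
$$

Choose $\epsilon$, and then $R_1,\dots,R_{r+1}$ successively, to make this at most $2^{-r-1}$.

The average of $\langle\Xi_xW_x\rangle$ over all windows in $[0,D]$ is now at most $-2$. The same holds on some residue class of centres modulo $2R_{r+1}$, which we take as $\mathcal X$. ∎

### Biasing the phases

Define the new ensemble by its density relative to the Poisson law,

$$
\rho=\prod_{x\in\mathcal X}\Big(1-\alpha\,\Xi_x\sum_{i\ne j\text{ in the core of }x}\cos\tau(E_i-E_j)\Big).\tag{13}
$$

Choose $\alpha>0$, depending only on $r$, so that every factor is positive.

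To check equivalence, cut $[0,D]$ at all the points $x\pm R_\ell$ with $x\in\mathcal X$, and condition on which interval contains each level. The levels are then independent and uniform in their intervals. Each sorted label belongs to a known interval, and its level is a function of the levels in that interval.

Any $r$ sorted labels miss at least one shell of every window. Integrating over that shell replaces the window's factor in (13) by $1$, because $\varphi_\ell$ has conditional mean $1$. Thus $\rho$ is a probability density and preserves every $r$-level marginal exactly.

To evaluate the complexity we need the following stability estimate, proved in Appendix C.

**Lemma 6.** *Fix a small $h>0$. With probability tending to one, a Poisson spectrum $E$ satisfies*

$$
|\phi^*(\mathcal K(E)-\mathcal K(E'))\phi|\le O\big(h^{1/6}\log(1/h)\big)\,D
$$

*for all phase vectors $\phi$ and all nondegenerate spectra $E'$ in $[0,D]$ with $\max_i|E_i-E_i'|\le h$.*

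Divide $[0,D]$ into cells of length $h=2\pi/\tau$, the reciprocal of an integer. The cells occupied by the levels determine every $\Xi_x$ and the membership of every core. Given these cells, the Poisson phases $e^{-i\tau E_i}$ are independent and uniform, so $\rho$ has conditional mean $1$.

We may therefore draw a Poisson spectrum $E$ and a spectrum $E'$ from (13) in the same cells, independently given the cells. Put $\psi'_i=e^{-i\tau E'_i}$. For $i\ne j$, Eq. (13) gives

$$
\mathbb E\big[\overline{\psi'_i}\,\psi'_j\mid E\big]=
\begin{cases}-\alpha\Xi_x,&i,j\text{ in the core of the same }x\in\mathcal X,\\0,&\text{otherwise.}\end{cases}
$$

With $c_r=\alpha/(3R_{r+1})$, Lemma 5 yields

$$
\mathbb E\,\psi'^*\mathcal K(E)\psi'=\frac{D-1}2-\alpha\sum_{x\in\mathcal X}\langle\Xi_xW_x\rangle\ge\frac{D-1}2+2c_rD .
$$

By Lemma 6, replacing $\mathcal K(E)$ with $\mathcal K(E')$ costs at most $(c_r/4+o(1))D$ once $\tau$ is large. This proves the first claim of Theorem 3. The same calculation with $\rho=1$ proves the second. ∎

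## VII. Closing remarks

These results are compatible with the numerical accuracy of Eq. (1) for the ensembles studied in [3]. They show that any better worst-case guarantee than $\pi/8-1/4$ requires an assumption beyond regularity, for Eq. (1) and for every refinement of fixed order. Even exact Poisson statistics to any fixed order fail to determine the complexity within $o(D)$, or to exclude a peak after unfolding.

Our examples are designed spectra, and we do not claim that they arise from generic local Hamiltonians. The gap $\delta$ and overshoot $c_r$ are very small, and the peak times are very large, although all are independent of $D$. We have not treated $r$ growing with $D$. It also remains open how much the peak height can vary among ensembles that are $r$-equivalent to the GUE.

## Appendix A: Exact matching of ordered marginals

We prove Lemma 3. Subtract $(i-1)\delta_0$ from $x_i$ and put $x_0=0$. The allowed shapes become all nondecreasing sequences in an interval starting at $0$.

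Expand

$$
\delta_x=\bigotimes_{i=1}^N\big[\delta_{x_{i-1}}+(\delta_{x_i}-\delta_{x_{i-1}})\big].
$$

Let $\Pi\delta_x$ be the sum of the terms with at most $r$ difference factors, and extend $\Pi$ linearly to measures. Each discarded term has zero marginal on any $r$ coordinates, so $\Pi$ preserves these marginals.

The operator $\Pi$ is a fixed signed combination of pushforwards under maps $x\mapsto x\circ f$. Here $f(0)=0$, $f(i)\in\{i-1,i\}$, and $f$ has at most $r$ nonzero fixed points. Each $f$ is nondecreasing, so it preserves the allowed sequences.

Apply such maps successively to the set $\{0,\dots,N\}$. The number of nonzero elements never increases. While it exceeds $r$, the sum of the elements drops by at least one per step. After $N^2$ steps, at most $r$ nonzero elements remain.

Every pushforward in $\Pi^{N^2}$ thus depends on at most $r$ coordinates. It sends $\lambda$ to a measure of norm at most $\max_{|I|\le r}\|\lambda_I\|$. The coefficients depend only on $N$ and $r$, so $\lambda'=\Pi^{N^2}\lambda$ has the required properties. ∎

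## Appendix B: Late Krylov modes of a lattice of clusters

We prove Lemma 4. Constants here may depend on $N$, $A$ and $\delta_0$, but not on $M$, $j$ or $\eta$. Put $k=N/A$, $z_l=Nl$ and $n_0=\lfloor s_jM\rfloor$.

We first need a vector $u$ on the uniform lattice of $M$ sites with

$$
u\perp V_{n_0},\qquad u_j=1,\qquad\|u\|=O(1).\tag{B1}
$$

We use the spectral-projection method of Borodin and Olshanski [13]. The discrete Chebyshev polynomial of degree $m$ is an eigenvector, with eigenvalue $m(m+1)$, of the symmetric operator [14]

$$
(\mathcal Ly)_l=(l+1)(M-1-l)(y_l-y_{l+1})+l(M-l)(y_l-y_{l-1}).
$$

Suppose $2j/M-1\to t$. The entries of $\mathcal L/M^2$ near $j$ converge to those of a constant-coefficient difference operator. By convergence of moments, its spectral measure at $e_j$ tends to the law of $(1-t^2)\sin^2(\theta/2)$, with $\theta$ uniform on $[0,\pi]$.

When $s_j>0$ along the sequence, this law has positive mass strictly above $\lim s_j^2$. The eigenvalues of $\mathcal L/M^2$ with $m<n_0$ are at most $s_j^2$. By compactness, $1-P^{\rm uni}_{n_0}(j,j)$ is bounded below, uniformly for $s_j>0$ and large $M$. Dividing $(1-P^{\rm uni}_{n_0})e_j$ by this number gives (B1).

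It follows that

$$
G(z)=\sum_l\frac{u_l}{z-z_l}=O(z^{-n_0-1})\quad\text{as }z\to\infty .
$$

Normalize $\|\phi\|=1$. By (4), $\phi_i=f(x^{(j)}_i)/\prod_{i'\ne i}(x^{(j)}_i-x^{(j)}_{i'})$ with $\deg f<k$. The nodes are $\delta_0$-separated, so interpolation shows that $f$ has bounded coefficients.

Let $\omega_l$ be the monic polynomial whose zeros are the levels of cluster $l$. Define

$$
F(z)=\eta^{N-1}\,\frac{f((z-z_j)/\eta)}{(z-z_j)^k}\,G(z)^{N-k}\prod_l\frac{(z-z_l)^N}{\omega_l(z)} .
$$

The factors $(z-z_l)^N$ cancel the poles of $(z-z_j)^{-k}G^{N-k}$. Hence $F$ has at most simple poles, all at the levels. At infinity it is $O(z^{-1-(N-k)(n_0+1)})$. Its vector of residues $q$ is therefore orthogonal to $V_n$ for $n\le(N-k)(n_0+1)$. This includes the range in Lemma 4.

At $E=z_l+\eta x^{(l)}_i$ the residue is

$$
q(E)=\frac{f((E-z_j)/\eta)}{\prod_{i'\ne i}(x^{(l)}_i-x^{(l)}_{i'})}\Big(\frac{E-z_l}{E-z_j}\Big)^k\big[(E-z_l)G(E)\big]^{N-k}\,\Omega_l(E),\tag{B2}
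$$

where $\Omega_l(z)=\prod_{l'\ne l}(z-z_{l'})^N/\omega_{l'}(z)$ and removable singularities are filled in.

Cauchy–Schwarz and (B1) give $(E-z_l)G(E)=u_l+O(\eta)$. Let $\bar x^{(l)}\in[0,1]$ be the mean of shape $l$. Expanding the logarithm gives

$$
\log\Omega_l(E)=\eta\beta_l+O(\eta^2),\qquad\beta_l=\sum_{l'\ne l}\frac{\bar x^{(l')}}{l-l'} .
$$

For $d=|l-j|\ge1$,

$$
|\beta_l-\beta_j|\le2+\sum_{l'\ne l,j}\frac{d}{|l-l'|\,|j-l'|}=O(1+\log d).
$$

By (B2), $e^{-\eta\beta_j}q$ equals $\phi+O(\eta)$ on cluster $j$. On cluster $l\ne j$ its entries are

$$
O\big((d/\eta)^{k-1}(\eta/d)^kd^{O(\eta)}\big)=O\big(\eta\,d^{-1+O(\eta)}\big).
$$

These are square-summable for small $\eta$. Hence $\|e^{-\eta\beta_j}q-\phi\|=O(\eta)$, and $P_nq=0$ proves the lemma. ∎

## Appendix C: Stability of the kernel

We prove Lemma 6. Put $\delta=\sqrt h\le1/4$, and let $n_k$ count the levels of $E$ in $[k,k+1)$. Call a level *crowded* if another lies within $\delta$. By the law of large numbers, with probability tending to one, $\sum_kn_k^4=O(D)$ and at most $3\delta D$ levels are crowded. We work on this event.

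First move only the crowded levels to their positions in $E'$. Polynomials of degree less than $n$ that vanish at all their old and new positions give a common subspace of the old and new $V_n$. Its codimension in each is at most $6\delta D$. Every $P_n$ therefore changes by $O(\sqrt{\delta D})$ in Hilbert–Schmidt norm.

Next move the remaining levels linearly in unit time. Their speeds are at most $h$, and each stays at least $\delta/2$ from every other level.

For $\deg p<n$ and real $q\in V_n^\perp$, orthogonality to $(p(z)-p(E_i))/(z-E_i)$ gives

$$
q_i\,p'(E_i)=\sum_{j\ne i}q_j\frac{p(E_i)-p(E_j)}{E_j-E_i}.
$$

Differentiating $(1-P_n)(p(E_i))_i=0$ and using this identity, we obtain

$$
(1-P_n)\dot P_nP_n=(1-P_n)ZP_n,\qquad
Z_{ji}=\frac{\dot E_i}{E_j-E_i}\ \ (i\ne j),\qquad Z_{jj}=-\sum_{i\ne j}Z_{ji}.
$$

Thus $\|\dot P_n\|_{\rm HS}\le\sqrt2\,\|Z\|_{\rm HS}$ for every $n$.

Suppose levels $j$ and $i$ started in the unit intervals $k$ and $l$. Since $h/\delta=\delta$,

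$$
Z_{ji}=\dot E_i\frac{\mathbf 1_{k\ne l}}{k-l}+O\Big(\frac{\delta}{(1+|k-l|)^2}\Big).
$$

The off-diagonal entries contribute $O(\delta^2\sum_kn_k^2)=O(\delta^2D)$ to $\|Z\|^2_{\rm HS}$.

For the diagonal entries, sum the last display over $i$. The first term is the Hilbert transform of a sequence bounded by $hn_l$. The second is bounded by a summable convolution of $\delta n_l$. Hence $|Z_{jj}|\le v_k$ for a sequence $v$ with $\|v\|_4=O(\delta D^{1/4})$, and

$$
\sum_jZ_{jj}^2\le\Big(\sum_kn_k^2\Big)^{1/2}\|v\|_4^2=O(\delta^2D).
$$

Combining the two moves and averaging over $n$ gives $\|\mathcal K(E)-\mathcal K(E')\|_{\rm HS}=O(\sqrt{\delta D})$.

Finally apply (6) to both kernels, with the same $Y_i=\lfloor E_i\rfloor$ taken from the original spectrum. Only $O(RD)$ pairs survive the truncation. By Cauchy–Schwarz,

$$
\frac1D|\phi^*(\mathcal K(E)-\mathcal K(E'))\phi|=O\Big(\frac{\log R}R+\sqrt{R\delta}\Big).
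$$

Taking $R=h^{-1/6}$ proves the lemma. ∎
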